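\documentclass[aps,pre,nofootinbib,amsmath,amssymb]{revtex4}
\newcommand{\BEQ}{\begin{equation}}
\newcommand{\EEQ}{\end{equation}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\bal}{\bar{\alpha}}
\newcommand{\bbe}{\bar{\beta}}
\newcommand{\im}{\,{\rm Im}\,}

\begin{document}

\title{Exact growth rate for the maximal number of two-morph polymorphisms\\ in a cyclic environment with bounded selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two morphs compete via the replicator dynamics in an environment of frequency $\om$. The selective advantage of the first morph is $\alpha(t)$ when it is rare and $\beta(t)$ when it is common. The effective equation of Allahverdyan, Babajanyan and Hu for rapidly-changing environments allows at most one stable polymorphism. We determine how many the exact dynamics can have, when $|\alpha|,|\beta|\le M$, the time-averages $\bal$ and $\bbe$ are prescribed and non-zero, and the waveform is arbitrary. If $|\bal|+|\bbe|\ge M$, there is at most one periodic polymorphism at every frequency. If $|\bal|+|\bbe|<M$, the maximal number of periodic polymorphisms, and also of stable ones, is
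\[
\exp\Big[\frac{\pi}{2\om}\big(M-|\bal|-|\bbe|\big)\big(1+o(1)\big)\Big].
\]
This holds for $\om\to0$, and for $M\to\infty$, with the other parameters fixed. The rate is attained within one-locus genetic selection, and for games that are a prisoner's dilemma on average. All but a small fraction of these polymorphisms are necessarily very weakly stable.
\end{abstract}

\maketitle

\section{Introduction}

Seasonal selection can keep several morphs in a population from which constant selection would remove all but one \cite{levins,haldane,nagylaki,wittmann}. Usually one asks whether such a polymorphism exists. One can also ask how many there are, i.e. in how many different states a population can end up, depending on its history, in one and the same environment.

For two morphs with constant pay-offs there is at most one stable polymorphism \cite{hofbauer}. Allahverdyan, Babajanyan and Hu \cite{abh}, continuing Ref.~\cite{ah}, studied periodic pay-offs to first order in the inverse frequency. Their effective equation has at most two interior rest points, at most one of which is stable. Thus the environment can create a polymorphism that is absent for the averaged pay-offs, while a polymorphism that is already present is only displaced. They found numerically that this picture persists at moderate frequencies.

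The exact two-morph dynamics is an Abel equation, i.e. it is cubic in the unknown function. Lins Neto showed that Abel equations can have any number of isolated periodic solutions \cite{lins}; see also \cite{panov}. This does not tell what is possible for a given strength of selection and given time-averaged pay-offs. Ilyashenko and co-workers bounded the number of periodic solutions through the size of the coefficients, for monic equations \cite{ilya} and for quadratic vector fields away from degenerate ones \cite{llibre}. These bounds are doubly exponential. Other known estimates involve the number of harmonics \cite{huang}, or sign conditions on the coefficients \cite{bravo}.

Here we solve the two-morph problem on the exponential scale, for all non-zero time-averaged invasion rates. There is a sharp threshold in the strength of selection. Up to this threshold no environment produces two periodic polymorphisms. Above it their maximal number grows exponentially with the period, and we find the exact rate. The rate is linear in the strength of selection and in the absolute values of the two averaged invasion rates.

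Section \ref{model} defines the model, states the theorem and derives the threshold. The upper bound is proved in section \ref{upper}. Section \ref{lower} constructs environments that attain its rate. Section \ref{inter} applies the theorem to genetic selection and to the prisoner's dilemma, and section \ref{summa} lists open problems. Two auxiliary facts are proved in the Appendices.

\section{Replicator dynamics}
\label{model}

\subsection{Two morphs}

Let $p$ be the frequency of morph 1, and let the pay-offs $a_{kl}(t)$ have period $T=2\pi/\om$. The replicator equation is
\BEQ
\label{rep}
\dot p=p(1-p)\,[\,\alpha(t)(1-p)+\beta(t)p\,],\qquad
\alpha=a_{12}-a_{22},\quad \beta=a_{11}-a_{21}.
\EEQ
In the notation of \cite{abh}, $\alpha=A$ and $\beta=A-B$. We fix $M>0$, $T$, $\bal$ and $\bbe$. An environment is {\it admissible} if $\alpha$ and $\beta$ are measurable, $T$-periodic, and
\BEQ
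\label{adm}
|\alpha(t)|\le M,\qquad |\beta(t)|\le M,\qquad
\int_0^T\alpha\,\d t=\bal T\equiv\lambda_0,\qquad \int_0^T\beta\,\d t=\bbe T\equiv\lambda_1 .
\EEQ
The numbers $\lambda_0$ and $\lambda_1$ govern the local stability of the vertices $p=0$ and $p=1$.

A {\it periodic polymorphism} is a $T$-periodic solution with $0<p<1$. It is {\it stable} if it is asymptotically stable. The period map $p(0)\mapsto p(T)$ is increasing, so every solution tends to a vertex or to a periodic polymorphism.

\subsection{Main result}

Define
\BEQ
\Theta=\big(M-|\bal|-|\bbe|\big)T,\qquad \delta=\min\{1,|\lambda_0|,|\lambda_1|\}.
\EEQ

\medskip\noindent{\bf Theorem.}
{\it (i) If $\Theta\le0$, every admissible environment has at most one periodic polymorphism.

(ii) If $\Theta>0$, $\delta>0$ and $MT\ge1$, the number $N$ of periodic polymorphisms in any admissible environment satisfies
\BEQ
\label{up}
N\le 300\,\frac{MT}{\delta}\Big[MT+\ln\frac{4MT}{\delta}\Big]^2 e^{\Theta/4}.
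\EEQ

(iii) For every $\e>0$ there is $L_\e$ with the following property. If $MT\ge L_\e$ and $\Theta\ge4\e MT$, then some admissible environment has at least
\BEQ
\label{low}
e^{\Theta/4-\e MT}
\EEQ
stable periodic polymorphisms. Its $\alpha$ and $\beta$ can be taken to be trigonometric polynomials, of unrestricted degree.}
\medskip

Let $N_{\max}$ be the maximum, over admissible environments, of the number of periodic polymorphisms or of the number of stable ones. With either definition the theorem gives
\BEQ
\label{law}
\ln N_{\max}=\frac{\pi}{2\om}\big(M-|\bal|-|\bbe|\big)\big(1+o(1)\big),
\EEQ
whenever $MT\to\infty$ while $\delta$ and $\Theta/(MT)$ stay above positive constants. For $\bal\bbe\ne0$ this covers the slow limit $\om\to0$ at fixed $M>|\bal|+|\bbe|$. It also covers $M\to\infty$ at any fixed $\om$, even one that is much larger than the averaged selection rates.

\subsection{The threshold}

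In all proofs we choose the unit of time so that $M=1$. Put
\BEQ
x=\ln\frac{p}{1-p},\qquad p=\sigma(x)=\frac1{1+e^{-x}},\qquad q=2p-1=\tanh\frac x2,\qquad
s=\frac{\alpha+\beta}{2},\qquad b=\frac{\beta-\alpha}{2}.
\EEQ
Then $|s|+|b|=\max\{|\alpha|,|\beta|\}\le1$, and (\ref{rep}) becomes
\BEQ
\label{logit}
\dot x=s+bq=\alpha+2bp=\beta-2b(1-p).
\EEQ
Let $J(t)$ be the derivative of $x(t)$ with respect to its initial value. Since $\dot J/J=2bp(1-p)$, direct differentiation gives two identities:
\BEQ
\label{ident}
\frac{\d}{\d t}\ln\frac pJ=\alpha(1-p),\qquad \frac{\d}{\d t}\ln\frac{1-p}{J}=-\beta p .
\EEQ

Consider a periodic polymorphism with multiplier $J(T)=e^j$. Choose signs $e_0,e_1=\pm1$ with $e_i\lambda_i=|\lambda_i|$. By (\ref{ident}), $\int_0^T\alpha(1-p)\,\d t=-j$ and $\int_0^T\beta p\,\d t=j$. Hence
\BEQ
|\lambda_0|+|\lambda_1|=\int_0^T[\,e_0\alpha p+e_1\beta(1-p)\,]\,\d t+(e_1-e_0)j .
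\EEQ
The integral is smaller than $T$, unless $\alpha=e_0$ and $\beta=e_1$ almost everywhere. In that exceptional case the pay-offs are constant and {\it (i)} is clear. Otherwise $\Theta\le0$ forces $(e_1-e_0)j>0$.

For $e_0=e_1$ there is therefore no periodic polymorphism. For $e_0\ne e_1$, all zeros of $x(T)-x(0)$, as a function of $x(0)$, are simple and have slopes of the same sign. So there is at most one. This proves {\it (i)}.

\section{Upper bound}
\label{upper}

As in \cite{ilya,llibre}, we count zeros of a bounded holomorphic function. The exact rate comes from two further steps. We find a coordinate in which the period map is holomorphic on a full strip. We then show that, in this coordinate, the distance between nearly neutral solutions is essentially bounded by the area between their graphs.

Assume the hypotheses of {\it (ii)}, so that $T\ge1$, and put
\BEQ
\Lambda=\ln(4T/\delta),\qquad Q=T+\Lambda .
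\EEQ

\subsection{Complex initial conditions}

Let $S=\{x\in\mathbb C:|\im x|<\pi\}$. The function $\sigma$ is holomorphic in $S$ and bounded on each narrower strip, and $\im\sigma(x)$ has the sign of $\im x$. Fix a window $I=[t_0,t_0+T]$. Let $x(t;u)$ be the solution with $x(t_0)=u$, and define
\BEQ
\label{g}
g(u)=u+2\int_I b_+(t)\,\sigma(x(t;u))\,\d t,\qquad b_+=\max\{b,0\}.
\EEQ
For real $u$ we have $0<J(t)\le e^{(t-t_0)/2}$, because $\sigma'\le1/4$. Therefore
\BEQ
\label{gb}
0\le g(u)-u\le2T,\qquad 1\le g'(u)\le e^{T/2}.
\EEQ

\medskip\noindent{\bf Lemma 1.}
{\it There is a holomorphic function $h:S\to S$ such that $h(g(u))=x(t_0+T;u)-u$ for all real $u$.}
\medskip

{\it Proof.} Let $\Omega$ be the open set of those $u\in S$ whose solution stays in $S$ during $I$ and for which $g(u)\in S$. It contains the real axis, and $g$ is holomorphic on it. The real axis is invariant, so $\im x(t;u)$ keeps its sign. For $u\in\Omega$ with $\im u>0$, the equation $\im\dot x=2b\im\sigma(x)$ gives
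\BEQ
\label{mono}
0<\im x(t;u)\le\im g(u),\qquad t\in I .
\EEQ
The reversed inequalities hold for $\im u<0$.

The map $g:\Omega\to S$ is proper. Indeed, let the points $g(u_k)$ lie in a compact subset of $S$. By (\ref{mono}) the solutions stay in a narrower closed strip, where $\sigma$ is bounded. By (\ref{g}) the $u_k$ are bounded. A subsequence of the solutions then converges uniformly to a solution in the same closed strip, and the initial value of this limit lies in $\Omega$.

A proper holomorphic map to a connected domain takes every value equally often, counting multiplicities. By (\ref{mono}) a real value has only real preimages. By (\ref{gb}) it has exactly one, which is simple. Thus $g:\Omega\to S$ is biholomorphic. Define $h(w)=x(t_0+T;u)-u$ with $u=g^{-1}(w)$. Then $|\im h|<\pi$ by (\ref{mono}). $\square$

\subsection{Nearly neutral solutions}

For a real solution $x(t)$ define
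\BEQ
\Delta(t)=x(t+T)-x(t),\qquad j(t)=2\int_t^{t+T}b\,\sigma'(x)\,\d t',\qquad \nu(t)=|\Delta(t)|+|j(t)| .
\EEQ
Thus $\nu=0$ means that the solution is periodic and has multiplier one. Since $|\sigma'|,|\sigma''|\le1/4$, the time-derivatives of $\Delta$ and of $j$ are at most $|\Delta|/2$ in absolute value. Hence
\BEQ
\label{gron}
\nu(t')\le e^{|t'-t|}\,\nu(t).
\EEQ
We call the solution {\it nearly neutral} if $\nu(0)\le\frac{\delta}{4}e^{-T}$. It then has $\nu\le\delta/4\le1/4$ on $[0,T]$.

Any solution with $|\Delta(t_0)|\le\delta/4$ must move away from each vertex during $I$. Indeed, (\ref{logit}) gives
$\Delta(t_0)=\lambda_0+2\int_Ibp\,\d t=\lambda_1-2\int_Ib(1-p)\,\d t$, so that
\BEQ
\label{away}
\max_I p\ge e^{-\Lambda},\qquad \max_I(1-p)\ge e^{-\Lambda},\qquad \max_I|x|\le Q .
\EEQ
The third inequality follows from the first two and $|\dot x|\le1$.

In particular, the initial values of nearly neutral solutions form a compact set. If it is empty, take $t_0=0$. Otherwise let $x_1\le x_2$ be the lowest and the highest nearly neutral solutions, and take for $t_0$ a point of $[0,T]$ at which $\ell=x_2-x_1$ is minimal over $[0,T]$. From now on $I$, $g$ and $h$ refer to this $t_0$.

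\medskip\noindent{\bf Lemma 2.}
{\it If nearly neutral solutions exist, then $W\equiv g(x_2(t_0))-g(x_1(t_0))\le\Theta+4\Lambda+2$.}
\medskip

{\it Proof.} Put $m=\ell(t_0)-\frac12$. Since $|\ell(t+T)-\ell(t)|\le\frac12$ on $[0,T]$, we have $\ell\ge m$ on $I$. From $\dot\ell=2b(p_2-p_1)$ and $2b_+=|b|+b$ we get
\BEQ
\label{w1}
W=\frac{\ell(t_0)+\ell(t_0+T)}2+\int_I|b|(p_2-p_1)\,\d t\le m+\frac34+\int_I|b|(p_2-p_1)\,\d t .
\EEQ

We claim that
\BEQ
\label{w2}
m\le4\Lambda+\int_I|s|(p_2-p_1)\,\d t .
\EEQ
We may assume $m>4\Lambda$. Put
\BEQ
y=\ln\frac{p_2}{p_1},\qquad z=\ln\frac{1-p_1}{1-p_2},\qquad D=z-y .
\EEQ
Then $y+z=\ell$ and $D=\ln\sigma'(x_1)-\ln\sigma'(x_2)$. Since $(\ln\sigma')'=-q$, the values of $D$ at the two ends of $I$ differ by at most $\frac12$, and
\BEQ
\label{Ddot}
\dot D=q_2\dot x_2-q_1\dot x_1=2(p_2-p_1)\,[\,s+2b(p_1+p_2-1)\,].
\EEQ
By (\ref{away}) there is a time in $I$ with $y\le\Lambda$, and at that time $D=\ell-2y\ge m/2$. Likewise there is a time with $z\le\Lambda$ and $D\le-m/2$. Truncate $D$ at the levels $\pm m/2$. The truncated function has total variation at least $2m-\frac12$ on $I$.

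Whenever $|D|<m/2$, both $y$ and $z$ exceed $m/4>\Lambda$. Then $p_1$ and $1-p_2$ are at most $e^{-\Lambda}\le1/(4T)$, and (\ref{Ddot}) gives $|\dot D|\le2|s|(p_2-p_1)+1/T$. Consequently
\[
2m-\tfrac12\le2\int_I|s|(p_2-p_1)\,\d t+1,
\]
which implies (\ref{w2}).

Finally, $\ln p$ and $\ln(1-p)$ are $1$-Lipschitz functions of $x$. So (\ref{ident}) shows that $|\int_I\alpha(1-p_1)\,\d t|\le\frac14$ and $|\int_I\beta p_2\,\d t|\le\frac14$. Hence
\BEQ
\label{w3}
\int_Ip_1\,\d t\ge|\lambda_0|-\tfrac14,\qquad \int_I(1-p_2)\,\d t\ge|\lambda_1|-\tfrac14,\qquad
\int_I(p_2-p_1)\,\d t\le\Theta+\tfrac12 .
\EEQ
Combine (\ref{w1}), (\ref{w2}) and (\ref{w3}), using $|s|+|b|\le1$. $\square$

\subsection{Counting}

Each periodic polymorphism gives a real zero of $h$. By (\ref{gb}) and (\ref{away}) these zeros lie in $[-Q,3Q]$. In particular $h\not\equiv0$, and $N$ is finite. Some interval of length one, with midpoint $w_0$, contains $N'\ge N/(5Q)$ of the zeros; call them $w_i$. If $N'<3eQ$, then (\ref{up}) holds. Assume therefore $N'\ge3eQ$.

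The map $\tanh(w/4)$ takes $S$ conformally onto the unit disc. Let $d$ be the hyperbolic distance in $S$, so that $d(w,w')=|w-w'|/2$ for real points. Dividing $\tanh(h/4)$ by the Blaschke factors of the $w_i$ and using the maximum principle, we get
\BEQ
\label{bla}
\Big|\tanh\frac{h(w)}4\Big|\le\prod_i\tanh\frac{d(w,w_i)}2\le\exp\Big[-2\sum_ie^{-d(w,w_i)}\Big].
\EEQ
Take either of the two real points
\BEQ
w_*=w_0\pm2\ln\frac{N'}{3eQ}.
\EEQ
The disc of radius $\pi$ around $w_*$ lies in $S$. Hence for $|w-w_*|\le1$ we have $d(w,w_*)\le2\,{\rm artanh}(1/\pi)<\frac34$, and so $d(w,w_i)\le1+|w_*-w_0|/2$. The right-hand side of (\ref{bla}) is then at most $e^{-6Q}$. It follows that $|h(w)|\le8e^{-6Q}$ on this unit disc, and that $|h'(w_*)|\le8e^{-6Q}$.

Consider the solution with $x(t_0)=u$, where $g(u)=w_*$. It has $\Delta(t_0)=h(w_*)$ and $e^{j(t_0)}=1+h'(w_*)g'(u)$. By (\ref{gb}) and (\ref{gron}),
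\BEQ
\nu(t_0)\le24\,e^{T/2-6Q},\qquad \nu(0)\le24\,e^{3T/2-6Q}\le\frac\delta4\,e^{-T}.
\EEQ
Thus both points $w_*$ belong to nearly neutral solutions. Since $g$ is increasing, Lemma 2 gives
$4\ln[N'/(3eQ)]\le\Theta+4\Lambda+2$. Therefore
\BEQ
N\le15\,e^{3/2}\,Q^2e^{\Lambda}e^{\Theta/4}\le300\,\frac T\delta\,Q^2e^{\Theta/4},
\EEQ
which proves {\it (ii)}.

\section{Emergence of many polymorphisms}
\label{lower}

The environment will have three main parts. First, selection favors whichever morph is rare, and squeezes a wide range of initial frequencies towards $p=\frac12$. Next, the prescribed averages are supplied in a way that the squeezed solutions hardly feel. Finally, selection favors whichever morph is common, and undoes the squeezing. Short corrections inserted into the first part then let us prescribe exponentially many Taylor coefficients of the period map.

\subsection{Seasons}

The {\it season} $(\mu_0,\mu_1)$ is a time interval of duration $\max\{|\mu_0|,|\mu_1|\}$ on which $\alpha$ and $\beta$ are constant, with integrals $\mu_0$ and $\mu_1$. It respects the bound $M=1$, and acts as the time-one map of $\dot x=\mu_0(1-p)+\mu_1p$. A {\it schedule} is a finite sequence of seasons. Its map is the composition of their maps, and its {\it totals} are $(\sum\mu_0,\sum\mu_1)$.

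The seasons $(t,t)$ and $(-t,t)$ realize the flows, for a time $t$ of either sign, of the fields
\BEQ
\label{X}
X_0=\partial_x=\tfrac12\sqrt{1+\xi^2}\,\partial_\xi,\qquad X_1=q\,\partial_x=\tfrac12\,\xi\,\partial_\xi,
\qquad\text{where }\ \xi=\sinh\frac x2 .
\EEQ
Both fields are holomorphic in $\xi$ outside the cuts $\Sigma=\{iy:y\in\mathbb R,\ |y|\ge1\}$. The scaling $\xi\mapsto\gamma\xi$ is a single season of duration $2|\ln\gamma|$.

The $k$-jet of a map at $0$ is its Taylor polynomial of degree $k$, including the constant term. The following consequence of the Chow--Rashevskii theorem is proved in Appendix \ref{chow}.

\medskip\noindent{\bf Lemma 3.}
{\it Fix $k\ge1$. Every $k$-jet at $x=0$ that is sufficiently close to the jet of the identity is realized by a schedule with duration at most $1$ and totals $(0,0)$.}

\subsection{Hiding the time-averaged selection}

\noindent{\bf Lemma 4.}
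{\it For $\e>0$ and $k\ge1$ there are constants $C_1,c_1>0$ with the following property. For any $(\lambda_0,\lambda_1)$ there is a list of at most $|\lambda_0|+|\lambda_1|+2$ schedules such that their totals add up to $(\lambda_0,\lambda_1)$, their durations add up to at most $(1+\e)(|\lambda_0|+|\lambda_1|)+C_1$, and the map $V$ of each one, written in the coordinate $\xi$, is holomorphic for $|\xi|\le c_1$ and satisfies there}
\BEQ
\label{seed}
|V(\xi)-\xi|\le C_1|\xi|^{k+1}.
\EEQ

{\it Proof.} Let $r\ge1$ and $|\mu|\le r^2$. The three seasons $(-r,-r)$, $(0,\mu)$, $(r,r)$ have totals $(0,\mu)$ and duration $|\mu|+2r$. Their map is the time-one map of $\dot x=\mu\,\sigma(x-r)$. This map and its inverse differ from the identity by $O(r^2e^{-r})$ on the complex disc $|x|\le1$.

Fix $r$ so large that Lemma 3 applies to the $k$-jet of the inverse map for all $|\mu|\le r^2$, and that $2r+1\le\e r^2$. Put the schedule given by Lemma 3 in front of the three seasons. The result has totals $(0,\mu)$, duration at most $|\mu|+2r+1$, and map $x+O(x^{k+1})$. Starting from the seasons $(r,r)$, $(\mu,0)$, $(-r,-r)$ we get the same with totals $(\mu,0)$.

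Split each $\lambda_i$ into $\lceil|\lambda_i|/r^2\rceil$ equal parts, and use one schedule for each part. This gives the stated number of schedules and the stated duration. Each schedule lasts at most $(r+1)^2$. By Gronwall's inequality, applied near the real solution that starts at $0$, their maps are holomorphic and uniformly bounded on a fixed disc around $0$. The Schwarz lemma gives (\ref{seed}). $\square$

\subsection{Small corrections}

The first two brackets of the fields (\ref{X}) are
\BEQ
4[X_0,X_1]=Y_0\,\partial_\xi,\qquad -2[X_0,[X_0,X_1]]=Y_1\,\partial_\xi,\qquad
Y_0=\frac1{\sqrt{1+\xi^2}},\qquad Y_1=\frac{\xi}{2(1+\xi^2)}.
\EEQ
Let $K_0^\vartheta$ be the group commutator of the time-one maps of $\vartheta X_0$ and $4\vartheta^2X_1$. Let $K_1^\vartheta$ be the commutator of the time-one map of $-2\vartheta X_0$ with the commutator of those of $\vartheta X_0$ and $\vartheta X_1$. With the appropriate order of factors,
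\BEQ
\label{comm}
K_a^\vartheta(\xi)=\xi+\vartheta^3Y_a(\xi)+O(\vartheta^4),\qquad a=0,1 .
\EEQ
For real $|\vartheta|\le1$ these are schedules of at most ten seasons, with totals $(0,0)$ and duration $O(|\vartheta|)$.

We need (\ref{comm}) on a large complex domain. Let $n\ge2$ be an integer. Below, $C$ denotes absolute constants, which may change from line to line. Put
\BEQ
\xi(\zeta)=\frac{2\zeta}{1-\zeta^2},\qquad {\cal U}=\{\xi(\zeta):|\zeta|\le1-1/n\}.
\EEQ
For $\gamma=\sin(\theta/2)\in[0,1]$ we have
\BEQ
\label{key}
1+\gamma^2\xi(\zeta)^2=\frac{1-2\zeta^2\cos\theta+\zeta^4}{(1-\zeta^2)^2}
=\frac{(1-e^{i\theta}\zeta^2)(1-e^{-i\theta}\zeta^2)}{(1-\zeta^2)^2}.
\EEQ
Hence $|\xi|\le n$ and $|1+\gamma^2\xi^2|\ge1/(4n^2)$ on ${\cal U}$. If $\xi\in{\cal U}$, $\xi'\in\Sigma$ and $|\xi-\xi'|\le1$, the choice $\gamma=1/|\xi'|$ gives $1/(4n^2)\le|\xi^2-\xi'^2|\le3n|\xi-\xi'|$. So the distance from ${\cal U}$ to $\Sigma$ is at least $1/(12n^3)$. Let ${\cal U}^+$ be the $1/(24n^3)$-neighborhood of ${\cal U}$.

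We use the Chebyshev nodes
\BEQ
\theta_i=\frac{(2i-1)\pi}{2n},\qquad \gamma_i=\sin\frac{\theta_i}2\ge\frac1{2n},\qquad i=1,\dots,n .
\EEQ
Let $\xi\in{\cal U}^+$. Since $\Sigma/\gamma_i\subset\Sigma$, the point $\gamma_i\xi$ is at distance at least $1/(48n^4)$ from $\Sigma$. Near this point the fields (\ref{X}) are $O(n)$. Therefore $K_a^\vartheta(\gamma_i\xi)-\gamma_i\xi$ is holomorphic in $(\vartheta,\xi)$ and bounded by $1$ for complex $|\vartheta|\le n^{-C}$. By Cauchy's estimate, the remainder in (\ref{comm}) at $\gamma_i\xi$ is at most $n^C|\vartheta|^4$ on a disc of half that radius.

Introduce $2n$ real parameters $v=(v_{ai})$ with
\BEQ
\label{cube}
|v_{ai}|\le\eta\equiv n^{-E},
\EEQ
where $E$ is a large absolute constant fixed below. No constant $C$ depends on $E$. Let $K_{0i}=K_0^\vartheta$ with $\vartheta^3=\gamma_iv_{0i}$, and let $K_{1i}=K_1^\vartheta$ with $\vartheta^3=v_{1i}$, taking real cube roots. On ${\cal U}^+$ we then have
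\BEQ
\label{tool}
\big|\gamma_i^{-1}K_{ai}(\gamma_i\xi)-\xi-v_{ai}\,y_{ai}(\xi)\big|\le n^C\eta^{4/3},\qquad
y_{0i}=\frac1{\sqrt{1+\gamma_i^2\xi^2}},\qquad y_{1i}=\frac{\xi}{2(1+\gamma_i^2\xi^2)},
\EEQ
and also $|y_{ai}|,|y'_{ai}|\le n^C$.

By (\ref{key}), the functions $y_{ai}$ are generating functions of the Legendre polynomials ${\sf P}_l$ and of the Chebyshev polynomials of the second kind ${\sf U}_l$ \cite{szego}:
\BEQ
\label{gen}
\frac{y_{0i}(\xi(\zeta))}{1-\zeta^2}=\sum_{l\ge0}{\sf P}_l(\cos\theta_i)\,\zeta^{2l},\qquad
\frac{y_{1i}(\xi(\zeta))}{1-\zeta^2}=\sum_{l\ge0}{\sf U}_l(\cos\theta_i)\,\zeta^{2l+1}.
\EEQ
Let ${\cal M}v\in\mathbb R^{2n}$ be the vector of the coefficients of $1,\zeta,\dots,\zeta^{2n-1}$ in $\sum_{a,i}v_{ai}\,y_{ai}(\xi(\zeta))/(1-\zeta^2)$. Appendix \ref{matrix} shows that ${\cal M}$ is invertible and that, in the maximum norm,
\BEQ
\label{inv}
\|{\cal M}^{-1}\|\le4n^2 .
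\EEQ
It is essential that this bound is only a power of $n$.

\subsection{The environment}

Assume the hypotheses of {\it (iii)}, and set
\BEQ
n=\big\lfloor e^{\Theta/4-\e T/2}\big\rfloor,\qquad \gamma_*=n^{-1-\e},\qquad k=\lceil(2E+2)/\e\rceil .
\EEQ
Below, ``large $T$'' means $T\ge L_\e$ with $L_\e$ depending on $\e$ only. Since $\Theta\ge4\e T$, for large $T$ the number $n$ exceeds both (\ref{low}) and $T+2$, and $\gamma_*<\gamma_1$. One period consists of the following stages.

{\it (1)} Contract $\xi$ by the overall factor $\gamma_*$. When the accumulated factor equals $\gamma_i$, pause and apply $K_{0i}$ and $K_{1i}$. Do this for $i=n,\dots,1$.

{\it (2)} Apply the schedules of Lemma 4.

{\it (3)} Expand $\xi$ by the factor $1/\gamma_*$.

{\it (4)} Put $\alpha=\beta=0$ for the rest of the period.

The totals of the contraction and of the expansion cancel, so the overall totals are $(\lambda_0,\lambda_1)$. The corrections together last at most $Cn\eta^{1/3}$, which is at most $1$ for large $E$. Hence stages {\it (1)}--{\it (3)} last at most
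\BEQ
(1+\e)\big(4\ln n+|\lambda_0|+|\lambda_1|\big)+C_1+1\le(1+\e)(1-2\e)T+C_1+1\le T
\EEQ
for large $T$. The environment is thus admissible for every $v$ in the cube (\ref{cube}).

In the coordinate $\xi$, its period map $\Pi_v$ is a composition of the $2n$ maps $\gamma_i^{-1}K_{ai}(\gamma_i\xi)$ and of at most $n$ maps $\gamma_*^{-1}V(\gamma_*\xi)$. For $\xi\in{\cal U}^+$ and large $T$ we have $|\gamma_*\xi|\le2n^{-\e}\le c_1$, and (\ref{seed}) gives
\BEQ
\label{hid}
\big|\gamma_*^{-1}V(\gamma_*\xi)-\xi\big|\le C_1\gamma_*^k(2n)^{k+1}=2^{k+1}C_1\,n^{1-k\e}\le\eta^2 .
\EEQ

Start from $\xi\in{\cal U}$. By (\ref{tool}) and (\ref{hid}), the successive displacements add up to at most $n^C\eta$. For large $E$ this is less than $1/(24n^3)$, so by induction all intermediate points stay in a disc around $\xi$ that lies in ${\cal U}^+$. Evaluating each $y_{ai}$ at $\xi$ instead of the intermediate point changes the result by at most $n^C\eta^2$. Hence
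\BEQ
\label{lin}
\Big|\Pi_v(\xi)-\xi-\sum_{a,i}v_{ai}\,y_{ai}(\xi)\Big|\le n^C\eta^{4/3},\qquad \xi\in{\cal U}.
\EEQ

Put
\BEQ
H_v(\zeta)=\frac{\Pi_v(\xi(\zeta))-\xi(\zeta)}{1-\zeta^2}.
\EEQ
Apply Cauchy's estimate on the circle $|\zeta|=1-1/n$, where $|1-\zeta^2|\ge1/n$ and $|\zeta|^{-2n}\le16$. By (\ref{lin}), the first $2n$ Taylor coefficients of $H_v$ form a real vector
\BEQ
{\cal M}v+R(v),\qquad \|R(v)\|\le n^C\eta^{4/3},
\EEQ
where $R$ is continuous in $v$.

We now fix $E$ so that the earlier requirements hold, and so that $4n^{C+2}\eta^{1/3}\le\frac12$ for all $n\ge2$. Let $c\in\mathbb R^{2n}$ have $\|c\|\le\eta/(8n^2)$. By (\ref{inv}), the continuous map $v\mapsto{\cal M}^{-1}[c-R(v)]$ sends the cube (\ref{cube}) into itself. By Brouwer's theorem it has a fixed point. Thus every such $c$ is the vector of the first $2n$ Taylor coefficients of some $H_v$.

\subsection{Stable states}

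Let ${\sf T}_l$ denote the Chebyshev polynomials of the first kind. Fix $\kappa>0$ so small that, for all $0<\rho\le1$, the coefficients of the polynomial $\kappa\rho^{2n-1}{\sf T}_{2n-1}(\zeta/\rho)$ are at most $\eta/(8n^2)$ in absolute value. For each such $\rho$ there is then a $v$ with
\BEQ
\label{cheb}
H_v(\zeta)=-\kappa\rho^{2n-1}\,{\sf T}_{2n-1}(\zeta/\rho)+O(\zeta^{2n}).
\EEQ
The constant in the remainder does not depend on $\rho$, because the functions $H_v$ are uniformly bounded on $|\zeta|\le1-1/n$.

There are $2n$ points of $[-\rho,\rho]$ at which the first term of (\ref{cheb}) equals $\pm\kappa\rho^{2n-1}$. From left to right the signs are $+,-,\dots,+,-$. For small $\rho$ the remainder $O(\rho^{2n})$ does not change these signs. So there are $n$ disjoint intervals on each of which $\Pi_v(\xi)-\xi$ is positive at the left end and negative at the right end.

Now replace $\alpha$ and $\beta$ by their Fej\'er means of high order. These are trigonometric polynomials with the same averages and the same bounds, and they converge to $\alpha$ and $\beta$ in $L^1$. The period maps therefore converge pointwise, and the $2n$ strict inequalities persist.

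The new period map is analytic, so it has finitely many fixed points in each of the $n$ intervals. At one of them the displacement changes sign from positive to negative. Since the period map is increasing, this fixed point is asymptotically stable. We have obtained $n$ stable periodic polymorphisms, which proves {\it (iii)}.

\section{Interpretations}
\label{inter}

\subsection{Mathematical genetics}

We restore $M$. Any pair $\alpha(t),\beta(t)$ arises from symmetric pay-offs: keep the heterozygote fitness $a_{12}=a_{21}$ constant, and put $a_{22}=a_{12}-\alpha$ and $a_{11}=a_{12}+\beta$. Hence the theorem holds for Fisher's equation with two alleles, where $M$ bounds the fitness difference between the heterozygote and either homozygote. Stage {\it (1)} above is a period of heterozygote advantage, and stage {\it (3)} is one of heterozygote disadvantage.

Suppose that the heterozygote is superior on average, $\bal>0>\bbe$. The effective equation of \cite{abh} then has a single polymorphism. The theorem shows that this uniqueness extends to all frequencies and all admissible waveforms if and only if
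\BEQ
2\bar a_{12}-\bar a_{11}-\bar a_{22}\ge M .
\EEQ

\subsection{The prisoner's dilemma}

Let morph 1 defect and morph 2 cooperate. Then $\alpha$ and $\beta$ are the gains from defecting against a cooperator and against a defector. If the averaged game is a prisoner's dilemma, both $\bal$ and $\bbe$ are positive.

For $\bal+\bbe\ge M$ the proof of {\it (i)} shows that there is no periodic polymorphism. Cooperation then dies out from every interior initial state. For $\bal+\bbe<M$, a suitable slow environment sustains exponentially many stable states with cooperators, with the rate (\ref{law}). Pure defection remains locally stable.

\subsection{Strength of stability}

In our construction the stable states lie very close to each other and attract very slowly. The slow attraction cannot be avoided. Consider the logarithm of the derivative of the period map,
\BEQ
j(u)=2\int_0^Tb\,\sigma'(x(t;u))\,\d t,\qquad u=x(0).
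\EEQ
The function $\sigma'$ has total variation $\frac12$, and $x(t;u)$ increases with $u$. So $j(u)$ has total variation at most $MT$. It tends to zero for $u\to\pm\infty$, and by Rolle's theorem it vanishes between any two fixed points. Summing over the periodic polymorphisms $u_i$ gives
\BEQ
\sum_i|j(u_i)|\le MT/2 .
\EEQ
In particular, at most $M\tau/2$ of them have a relaxation time $T/|j|$ shorter than $\tau$.

\section{Summary and open problems}
\label{summa}

For two morphs with selection bounded by $M$, the number of polymorphisms that a cyclic environment can support is governed by $M-|\bal|-|\bbe|$. If this quantity is not positive, there is at most one periodic polymorphism. If it is positive and $\bal\bbe\ne0$, the maximal number grows exponentially with the period, at the rate (\ref{law}).

The two proofs account for the period in the same way. A time $(|\lambda_0|+|\lambda_1|)/M$ is needed to supply the prescribed averages; compare (\ref{w3}) with Lemma 4. Each further stretch of duration $4/M$ multiplies the possible number of states by $e$, on the exponential scale.

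The following questions remain open.

-- If an allele is exactly recessive on average, then $\delta=0$. Parts {\it (i)} and {\it (iii)} still apply, but {\it (ii)} does not, and we have not determined the rate.

-- The upper bound exceeds $e^{\Theta/4}$ by a power of $MT$ at fixed $\delta$, while the lower bound loses a factor $e^{o(MT)}$. The true prefactor is unknown.

-- Our environments are finely tuned and use an unrestricted number of harmonics. It would be useful to know the maximal number of polymorphisms when both the amplitude and the number of harmonics are bounded.

\appendix

\section{Proof of Lemma 3}
\label{chow}

We use the Chow--Rashevskii theorem in the following form \cite{mont}. Suppose that finitely many smooth vector fields on a manifold, together with their iterated brackets, span every tangent space. Then the points reachable from a given point by following these fields forwards or backwards, in finitely many steps of total time at most $1$, form a neighborhood of that point. Lie brackets were applied to the control of replicator dynamics in \cite{raju}, and the flexibility of period maps of cubic equations was studied in \cite{panov}.

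Take the manifold of pairs consisting of a $k$-jet at $0$ of a map $V$ with $V'(0)>0$ and a point of $\mathbb R^2$, which records the totals. For a polynomial $f$, lift the field $f(q)\partial_x$ to this manifold as follows. Its flow acts on jets by composition from the left, and it translates the totals with velocity $(f(-1),f(1))$.

The lift respects brackets. On jets this is the usual prolongation of vector fields. On totals it holds because translations commute, while the bracket of two fields of the form $f(q)\partial_x$ is divisible by $1-q^2$. Now
\BEQ
[\partial_x,\,q^l\partial_x]=\tfrac l2\,(q^{l-1}-q^{l+1})\,\partial_x ,\qquad l\ge1,
\EEQ
so $X_0$ and $X_1$ generate all the fields $f(q)\partial_x$. By Hermite interpolation, $f$ can have any $k$-jet at a given point of $(-1,1)$ together with any values at $\pm1$. Hence the lifts span every tangent space.

Following the lifts of $X_0$ and $X_1$ amounts to running seasons $(t,t)$ and $(-t,t)$, each of duration $|t|$. The theorem, applied at the jet of the identity with totals $(0,0)$, gives Lemma 3.

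\section{Proof of (\ref{inv})}
\label{matrix}

By (\ref{gen}), ${\cal M}$ consists of the two $n\times n$ blocks $({\sf P}_l(\cos\theta_i))$ and $({\sf U}_l(\cos\theta_i))$, with rows $l=0,\dots,n-1$. The Lagrange polynomials of the nodes $\cos\theta_i$ are
\BEQ
L_i(y)=\frac1n\Big[1+2\sum_{l=1}^{n-1}{\sf T}_l(\cos\theta_i)\,{\sf T}_l(y)\Big],
\EEQ
so $|L_i|\le2$ on $[-1,1]$. Expand $L_i=\sum_{l<n}m_{il}{\sf P}_l=\sum_{l<n}m'_{il}{\sf U}_l$. Since $L_i(\cos\theta_{i'})=\delta_{ii'}$, the matrices $(m_{il})$ and $(m'_{il})$ are the inverses of the two blocks.

On $[-1,1]$ we have $|{\sf P}_l(y)|\le1$ and $|{\sf U}_l(y)|\sqrt{1-y^2}\le1$. Orthogonality then gives
\BEQ
|m_{il}|=\Big(l+\frac12\Big)\Big|\int_{-1}^1L_i\,{\sf P}_l\,\d y\Big|\le4n,\qquad
|m'_{il}|=\frac2\pi\Big|\int_{-1}^1L_i\,{\sf U}_l\sqrt{1-y^2}\,\d y\Big|\le\frac8\pi .
\EEQ
Each row has $n$ entries, which proves (\ref{inv}).

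\end{document}
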